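# From oracle efficiency to efficiency: exact risk bounds for learning causal contrasts over arbitrary function classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner of a causal contrast is called oracle-efficient when it matches the minimizer of an efficient risk estimator. Outside parametric models, no general theorem says that working from such a risk estimator is optimal. We prove one for squared error, with exact constants. Given any estimator, we construct a regression procedure that, applied to doubly robust pseudo-outcomes, does as well as that estimator does in a least favorable submodel. The cost is an arbitrarily small relative change in sample size and risk, plus a second-order nuisance remainder. We also show that the problem is locally equivalent, for quadratic loss, to a Gaussian white noise model whose variance function is that of the efficient influence function. Consequently, the two problems have the same minimax risk, constant included, when the remainder is negligible. The results are nonasymptotic and need no condition on smoothness, entropy or dimension. They cover the conditional average treatment effect, relative risk and odds ratio.

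## 1. Introduction

### 1.1 Background

Heterogeneous causal contrasts are usually learned in two stages. The first estimates nuisance functions and uses them to build an efficient estimator of a population risk. The second passes that risk estimator to a learning algorithm. The DR-learner (Kennedy, 2023), the R-learner (Nie and Wager, 2021) and orthogonal learning in general (Foster and Syrgkanis, 2023) have this form. So does the EP-learner of van der Laan, Carone and Luedtke (2024), whose risk estimator is also a plug-in estimator. The theory of these methods compares each learner with an oracle that runs the same second stage with the true nuisance functions.

Such a comparison does not show that the oracle is optimal. Van der Laan et al. (2024, Section 1.1) point out the gap. In parametric problems an efficient risk estimator typically gives an efficient estimator of the contrast, but they know of no general nonparametric counterpart.

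Existing results do not close this gap. Minimax theory for the conditional average treatment effect (CATE) determines rates over Hölder classes (Kennedy et al., 2024; Liu and Neykov, 2026). Rates cannot detect efficiency: in a randomized trial, inverse probability weighting achieves the same rates as its efficient augmentation. Exact constants in regression have been obtained class by class, chiefly for Sobolev ellipsoids (Pinsker, 1980; Golubev and Nussbaum, 1990; Efromovich, 1996). They also follow from Le Cam equivalence, which requires smoothness.

### 1.2 Our contributions

Stein (1956) proposed that a semiparametric problem should be no harder than its hardest submodel. We establish this principle when the target is a function in an arbitrary class.

1. We give an explicit transformation of any estimator into a function of the pseudo-outcomes. It preserves the estimator's mean in a least favorable submodel and does not increase its covariance (Theorem 1).
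2. We prove a two-sided comparison with Gaussian white noise for every quadratic estimation problem, without smoothness (Theorem 2).
3. We show that any learner can be made stable to bias in its responses at an arbitrarily small cost in its leading constant (Theorem 3). It follows that DR-learners with estimated nuisances match every competitor up to a second-order remainder (Theorem 4).
4. We identify the minimax risk over an arbitrary class with that of the white noise model, and show that a DR-learner attains it (Theorem 5 and Corollary 2).

These results concern statistical efficiency. The learners we construct are generally not computable in polynomial time.

## 2. Problem setup

### 2.1 Data structure and notation

We observe independent copies of $O=(W,A,Y)\sim P$, with covariates $W\in\mathbb R^d$, a treatment $A$ in a finite set, and an outcome $Y\in[0,1]$. Let $Q_P$ be the law of $W$ and $\pi_P(a\mid w)>0$ the propensity score. Let $\mu_P(a,w)$ and $v_P(a,w)$ be the conditional mean and variance of $Y$. We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm and $\|\cdot\|_4$ for the $L^4$ norm under the covariate law. Throughout, $[n]=\{1,\dots,n\}$.

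We fix a *reference* conditional law $\bar P_w$ of $(A,Y)$ given $W=w$, with summaries $\bar\pi,\bar\mu,\bar v$. It can be read as the center of a local minimax analysis. It can also be an initial estimate fitted on a small independent fold, in which case all statements are conditional on that fold, as in Balakrishnan et al. (2023). Every estimator may depend on the reference.

### 2.2 Statistical goal

The target is the contrast
$$\theta_P(w)=\sum_a c_a\,g(\mu_P(a,w)),$$
where the $c_a$ are constants and $g$ has a Lipschitz derivative $\dot g$ on $[0,1]$. The error of an estimator is
$$\mathcal E_P(\hat\theta)=\big(E_P\|\hat\theta-\theta_P\|_{Q_P}^2\big)^{1/2}.$$
Let $\bar\theta$ be the contrast of the reference, and define
$$D(o)=\frac{c_a\dot g(\bar\mu(a,w))}{\bar\pi(a\mid w)}\{y-\bar\mu(a,w)\},\qquad \sigma^2(w)=\bar P_wD^2,\qquad S(o)=\frac{D(o)}{\sigma^2(w)}.$$
The function $D$ is the conditional efficient influence function of the contrast, and $\chi=\bar\theta+D$ is the pseudo-outcome.

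**Example 1 (conditional average treatment effect).** Take $c_1=1$, $c_0=-1$ and $g(x)=x$. The one-step risk estimator is $\theta\mapsto n^{-1}\sum_i\{\theta(W_i)^2-2\theta(W_i)\chi(O_i)\}$. When the $W_i$ are distinct, knowing this map is the same as knowing the set of pairs $(W_i,D(O_i))$.

**Example 2 (conditional relative risk and odds ratio).** Take the same $c_a$ with $g=\log$ or $g=\operatorname{logit}$. We redefine $g$ near the endpoints, which has no effect on regressions bounded away from them. Ge and Díaz (2026) study learners based on these pseudo-outcomes.

We assume the following throughout.

**A1)** *Positivity of the reference:* $\bar\pi\ge\epsilon$ and $\sigma\ge\epsilon$ for some $\epsilon>0$.

Fix $L\ge1$ such that $|D|\le L$, $|S|\le L$ and $L^{-1}\le\sigma\le L$. Fix also a tolerance $\eta\in(0,1/10]$. The symbol $C_0$ denotes an absolute constant. The symbols $c$ and $C$ denote positive constants that depend only on $\eta,L,\epsilon,g$ and the $c_a$. All three may change from line to line.

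A *second-stage learner* is an estimator based on independent pairs $(W_i,U_i)$ with real responses $U_i$. A *DR-learner* applies one to $U_i=D(O_i)$ and adds $\bar\theta$ to the result. Let $\mathcal R(Q,t,\kappa)$ be the set of all laws of $(W,U)$ with
$$W\sim Q,\qquad E(U\mid W)=t(W),\qquad E(U^2\mid W)\le\kappa\sigma^2(W).$$
Pseudo-outcomes often determine the raw data, so merely being a function of them is not much of a restriction. What matters is that the guarantees for our learners depend only on the first two conditional moments of the response and on a bound for it.

### 2.3 The least favorable submodel and the nuisance remainder

Let $\mathcal T$ be the set of all measurable functions $t$ with $\sup|t|\le\eta/L$. For $t\in\mathcal T$ and any covariate law $Q$, define
$$P_{Q,t}(do)=\{1+t(w)S(o)\}\,\bar P_w(da,dy)\,Q(dw).$$
We call these the *submodel laws*, and write $E_{Q,t}$ for expectation under them. In this submodel the conditional law is known apart from the function $t$.

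For a general $P$, put $t_P(w)=E_P(D\mid W=w)$. Define an exceptional set and, for $n\ge3$, a remainder:
$$\Omega_P=\big\{w:\ |t_P(w)|>\eta/L\ \text{ or }\ E_P(D^2\mid W=w)>(1+\eta)\sigma^2(w)\big\},$$
$$\rho_P=\|\bar\theta+t_P-\theta_P\|_{Q_P}+\{Q_P(\Omega_P)\log n\}^{1/2}.$$
The next lemma shows that $\rho_P$ is of second order. Let
$$d_P=\sum_a\big(|\pi_P-\bar\pi|+|\mu_P-\bar\mu|+|v_P-\bar v|\big),$$
which is a function of $w$. Let $\iota=0$ if $g$ is affine and $\iota=1$ otherwise.

**Lemma 1.**

(a) Pointwise, $|\bar\theta+t_P-\theta_P|\le C\sum_a\{|\pi_P-\bar\pi|\,|\mu_P-\bar\mu|+\iota(\mu_P-\bar\mu)^2\}$.

(b) We have $\Omega_P\subseteq\{d_P>c\}$, and hence $\rho_P\le C\|d_P\|_4^2\sqrt{\log n}$.

(c) A submodel law $P=P_{Q,t}$ has $\pi_P=\bar\pi$, $t_P=t$, $\Omega_P=\emptyset$, $d_P\le C|t|$ and $|\theta_P-\bar\theta-t|\le C\iota t^2$. Every $\theta$ with $\sup|\theta-\bar\theta|\le c$ is the contrast of a submodel law with $|t|\le2|\theta-\bar\theta|$.

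For the CATE with uniformly accurate nuisance estimates, $\rho_P$ is thus bounded by the usual product of errors. Without uniform accuracy, it is controlled by $L^4$ errors of the kind used in orthogonal learning, up to a logarithmic factor.

## 3. Limitations of existing notions of efficiency

**The oracle minimizer need not be efficient.** Suppose that the reference is the truth and that the CATE is known to be constant. The minimizer of the efficient risk over constants is the mean pseudo-outcome, with variance $n^{-1}\int\sigma^2dQ$. The precision-weighted mean has asymptotic variance $n^{-1}(\int\sigma^{-2}dQ)^{-1}$, which is smaller unless $\sigma$ is constant. Over general convex classes, least squares can even miss the minimax rate (Chatterjee, 2014). A general optimality theorem must therefore concern the information in the risk estimator and leave the second stage free.

**Le Cam equivalence requires smoothness.** Equivalence of regression and white noise is known for smoothness above half the dimension and a specified noise family (Brown and Low, 1996; Grama and Nussbaum, 1998; Reiß, 2008). It fails at smoothness $1/2$ in one dimension (Brown and Zhang, 1998). Le Cam's notion asks for a Markov kernel that simulates one experiment from the other. For quadratic loss a signed kernel is enough, and this is what allows us to drop smoothness.

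## 4. Proposed approach: turning an estimator into a DR-learner

Let $T$ be a bounded statistic of $n$ observations with values in a separable Hilbert space $\mathbb V$.

> **Algorithm 1.** *Input:* $T$ and pairs $(W_1,U_1),\dots,(W_N,U_N)$, where $N\ge n$.
>
> 1. Define
> $$\mathcal KT\big((w_i,u_i)_{i\le n}\big)=\int T(o_1,\dots,o_n)\prod_{i=1}^n\{1+u_iS(o_i)\}\,\bar P_{w_i}(da_i,dy_i).$$
> 2. Return $T^\sharp$, the average of $\mathcal KT$ over all ordered $n$-tuples of input pairs with distinct indices.

Step 1 computes the conditional mean of $T$ in the submodel, which is a multilinear polynomial in the values $t(w_i)$. It then substitutes the response $u_i$ for $t(w_i)$. The weights $1+u_iS$ may be negative.

**Example 1 (continued).** Let $T=n^{-1}\sum_i\phi(W_i)(2A_i-1)Y_i/\bar\pi(A_i\mid W_i)$ be an inverse probability weighted estimator. Then $T^\sharp=N^{-1}\sum_i\phi(W_i)\chi(O_i)$ is its efficient augmentation. Algorithm 1 extends augmentation to arbitrary nonlinear estimators.

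## 5. Theoretical guarantees

### 5.1 A Rao–Blackwell theorem for pseudo-outcomes

**Theorem 1.** Let $\kappa\ge1$ and $N\ge\kappa n/(1-\eta)$. For every $Q$, every $t\in\mathcal T$, every law in $\mathcal R(Q,t,\kappa)$ and every $y\in\mathbb V$,
$$E\,T^\sharp=E_{Q,t}T,\qquad \operatorname{Var}\langle T^\sharp,y\rangle\le\operatorname{Var}_{Q,t}\langle T,y\rangle .$$
In particular, $E\|T^\sharp-y\|^2\le E_{Q,t}\|T-y\|^2$.

Consider the CATE in a randomized trial, so that $\pi_P=\bar\pi$, and suppose $\Omega_P=\emptyset$. Then $P$ and $P_{Q_P,t_P}$ have the same covariate law and the same CATE, and the theorem applies with $\kappa=1+\eta$. No function class appears in it. Hence $T^\sharp$ inherits, all at once, every bias and adaptivity guarantee that $T$ has in the submodel.

### 5.2 Equivalence with Gaussian white noise

Fix a covariate law $\bar Q$. Let $H$ be $L^2(\bar Q)$ with inner product $\langle\phi,\psi\rangle_H=\int\phi\psi\,\sigma^{-2}d\bar Q$. In the *white noise experiment at level $\lambda$ with drift $h\in H$*, one observes a Gaussian process $Z$ on $H$ with
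$$\mathbb E_hZ(\phi)=\langle\phi,h\rangle_H,\qquad \operatorname{Cov}\{Z(\phi),Z(\psi)\}=\lambda^{-1}\langle\phi,\psi\rangle_H .$$
Write $\mathbb P_h$ for its law. At level $n$, the variable $Z(\sigma^2\phi)$ is the Gaussian analogue of the debiasing term $n^{-1}\sum_i\phi(W_i)D(O_i)$ in the efficient risk estimator.

**Theorem 2.**

(a) Let $T$ be a bounded $\mathbb V$-valued statistic of $n$ observations, and let $\lambda\ge n/(1-\eta)$. There is a white noise statistic $G$ at level $\lambda$ such that, for all $t\in\mathcal T$ and $y\in\mathbb V$,
$$\mathbb E_t\|G-y\|^2\le E_{\bar Q,t}\|T-y\|^2 .$$

(b) Let $G$ be a bounded $\mathbb V$-valued white noise statistic at level $\lambda$, and let $(1-2\eta)N\ge\kappa\lambda$. There is a second-stage learner $\tilde G$ on $N$ pairs with the following property. Suppose that $W$ has density $q$ with respect to $\bar Q$ and that $q\,E(U^2\mid W=\cdot)\le\kappa\sigma^2$. Then, with $h=q\,E(U\mid W=\cdot)$, for all $y\in\mathbb V$,
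$$E\|\tilde G-y\|^2\le\mathbb E_h\|G-y\|^2+\|y\|^2e^{-2\eta^2N}.$$

**Corollary 1 (randomized trials).** Let $g$ be affine and let $\mathcal F\subseteq\bar\theta+\mathcal T$ be arbitrary. Let $\Psi$ be any map from $\mathcal F$ to the unit ball of $\mathbb V$. Let $M_n$ be the minimax mean squared error for $\Psi(\theta_P)$ over all $P$ with $Q_P=\bar Q$, $\pi_P=\bar\pi$, $\theta_P\in\mathcal F$ and $\Omega_P=\emptyset$. Let $M^{\rm wn}_\lambda$ be the minimax mean squared error for $\Psi(\theta)$ in white noise with drift $\theta\in\mathcal F$. Then
$$M^{\rm wn}_{n/(1-\eta)}\ \le\ M_n\ \le\ M^{\rm wn}_{(1-3\eta)n}+e^{-2\eta^2n}.$$

The map $\Psi$ need not be linear or continuous. It may be the CATE itself, its value at a point, or its projection onto a working model. It may also be the variance of the CATE, or the gain $\int\max(\theta,0)\,d\bar Q$ from the optimal treatment rule.

### 5.3 Estimated nuisance functions

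In observational studies the pseudo-outcomes are biased, and an arbitrary estimator may be very sensitive to a small bias. The next result removes this sensitivity while keeping the leading constant.

**Theorem 3 (stability).** Let $\hat t$ be any function-valued estimator based on $n$ observations, and let $N\ge(1+4\eta)n$. There is a second-stage learner $\tilde t$ on $N$ pairs such that, for every $Q$, all $t,t'\in\mathcal T$ and every law in $\mathcal R(Q,t,1+\eta)$,
$$E\|\tilde t-t\|_Q^2\le(1+3\eta)\,E_{Q,t'}\|\hat t-t'\|_Q^2+3L^8\eta^{-3}\|t-t'\|_Q^2 .$$

A change-of-measure argument would need $\|t-t'\|_Q$ to be of order $n^{-1/2}$ or less. Here it only has to be small relative to the estimation error.

**Theorem 4 (DR-learners match every estimator).** Let $\hat\theta$ be any estimator based on $n\ge3$ observations. There is a DR-learner $\tilde\theta$ based on at most $(1+7\eta)n$ observations such that, for every $P$ and every submodel law $P'$ with the same covariate law,
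$$\mathcal E_P(\tilde\theta)\le(1+2\eta)\,\mathcal E_{P'}(\hat\theta)+C\big\{\|\theta_P-\theta_{P'}\|_{Q_P}+\rho_P+\rho_{P'}+n^{-1}\big\}.$$

The covariate law is arbitrary and unknown. If $\sup|\theta_P-\bar\theta|\le c$, Lemma 1 provides a law $P'$ with $\theta_{P'}=\theta_P$ and $\rho_{P'}\le C\iota\|\theta_P-\bar\theta\|_4^2$. For the CATE the bound then reads
$$\mathcal E_P(\tilde\theta)\le(1+2\eta)\,\mathcal E_{P'}(\hat\theta)+C(\rho_P+n^{-1}).$$
The competitor is evaluated at $P'$ to exclude superefficiency. An estimator with the true $\mu_P(0,\cdot)$ built into it can beat the efficiency bound at $P$ itself.

### 5.4 The exact minimax risk

Let $\mathcal F$ be any class that is bounded in supremum norm. The bound enters none of the constants. For a model $\mathcal P$, define
$$\mathfrak m_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathcal E_P(\hat\theta),\qquad \mathfrak w_\lambda(\mathcal F)=\inf_G\sup_{h\in\mathcal F}\big(\mathbb E_h\|G-h\|_{\bar Q}^2\big)^{1/2}.$$
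We use two conditions, in which $\rho\ge0$.

**C1)** *Second-order errors:* every $P\in\mathcal P$ has a covariate density $q_P\in[1-\eta,1+\eta]$ with respect to $\bar Q$, and
$$\rho_P+\|(q_P-1)(\theta_P-\bar\theta)\|_{\bar Q}+\inf_{\theta\in\mathcal F}\|\theta_P-\theta\|_{\bar Q}\le\rho .$$

**C2)** *Richness:* for each $\theta\in\mathcal F$, the model contains a submodel law $P=P_{\bar Q,t}$ with $\|\theta_P-\theta\|_{\bar Q}\le\rho$.

**Theorem 5.** Let $n\ge3$. Under C1, some DR-learner $\tilde\theta$ based on $n$ observations satisfies
$$\sup_{P\in\mathcal P}\mathcal E_P(\tilde\theta)\le(1+C_0\eta)\,\mathfrak w_{n/(1+C_0\eta)}(\mathcal F)+C(\rho+n^{-1}).$$
Under C1 and C2,
$$\mathfrak m_n(\mathcal P)\ge(1+C_0\eta)^{-1}\,\mathfrak w_{(1+C_0\eta)n}(\mathcal F)-C\rho .$$

In the next result the reference, $\bar Q$ and the dimension may all change with $n$, provided that A1 holds with a fixed $\epsilon$.

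**Corollary 2 (efficiency).** Let each $\mathcal F_n$ be convex, or star-shaped about one of its members. Put $\mathfrak w_n=\mathfrak w_n(\mathcal F_n)$ and
$$\mathcal P_n=\Big\{P:\ Q_P=\bar Q,\ \ \|d_P\|_4\le r_n,\ \ \inf_{\theta\in\mathcal F_n}\|\theta_P-\theta\|_{\bar Q}\le r_n^2\Big\}.$$
Suppose that $n\mathfrak w_n\to\infty$ and $r_n^2\sqrt{\log n}=o(\mathfrak w_n)$. Then a DR-learner has worst-case error at most $\{1+o(1)\}\mathfrak w_n$ over $\mathcal P_n$. If in addition $\sup_{\theta\in\mathcal F_n}\|\theta-\bar\theta\|_4=o(r_n)$, then
$$\mathfrak m_n(\mathcal P_n)/\mathfrak w_n\to1 .$$
If moreover $\mathcal F_n$ shrinks to $\bar\theta$ in supremum norm, the same limit holds when $\mathcal P_n$ is restricted to laws with $\theta_P\in\mathcal F_n$.

The nuisance functions thus affect the minimax risk only through $\sigma^2$. The lower bound uses only laws with propensity $\bar\pi$, so knowing the propensity score does not improve the constant.

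### 5.5 Discussion and related literature

Theorem 1 combines the Hoeffding (1948) decomposition with the idea behind the bounds of Bhattacharyya (1946). Substitution into multilinear polynomials is also the basis of the invariance principle of Mossel et al. (2010). Signed kernels appear in the reductions of Lou et al. (2024). The correspondence among U-statistics, Poisson processes and Wiener chaos used in Theorem 2 goes back at least to Dynkin and Mandelbaum (1983). Ordering experiments by quadratic risk is closely related to the less noisy order on channels (Makur and Polyanskiy, 2018).

The closest precedents for Theorem 2 that we know are channel universality results. These show that Fisher information governs low-rank estimation (Lesieur et al., 2015) and low-degree testing with dilute priors (Kunisky, 2024). They assume a known channel. Our comparison holds at every parameter value, for every estimator, with an unknown noise law.

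The proof of Theorem 3 differentiates mutual information, as in Guo et al. (2005) and Méasson et al. (2009). It then integrates along a slanted path, as in the Harnack inequality of Li and Yau (1986). Wu and Verdú (2012) study continuity of the Bayes risk in the prior at a fixed noise level. Allowing a slightly larger sample is what gives a dimension-free bound here.

## 6. Example: sparse effect modification in high dimensions

Let $\bar Q$ be uniform on $\{-1,1\}^d$ and let $\sigma$ be constant. Take
$$\mathcal F_n=\{\bar\theta+\beta^\top w:\ \|\beta\|_0\le k,\ \|\beta\|_2\le R_n\}.$$
This class is star-shaped. Its white noise experiment reduces to observing $N(\beta,\sigma^2I_d/n)$.

Put $\tau_n^2=2\sigma^2k\log(d/k)/n$, and suppose that $k/d\to0$ and $R_n\ge\tau_n$. The minimax risk for $k$-sparse normal means is asymptotic to $\tau_n^2$. Its lower bound uses $k$ spikes of height at most $\tau_n/\sqrt k$ (Johnstone, 2019, Chapter 8), so the norm constraint does not affect it. Hence $\mathfrak w_n\sim\tau_n$.

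Since $\|\beta^\top w\|_4\le3^{1/4}\|\beta\|_2$, Corollary 2 gives
$$\mathfrak m_n(\mathcal P_n)^2\sim\frac{2\sigma^2k\log(d/k)}{n}$$
whenever $R_n=o(r_n)$ and $r_n^2\sqrt{\log n}=o(\tau_n)$. Such radii exist as soon as $\tau_n^2\log n\to0$, which is within a logarithmic factor of the whole range where $\tau_n\to0$. The formula applies to the CATE, the log relative risk and the log odds ratio, each with its own $\sigma^2$.

## 7. Conclusion

For squared error, efficient pseudo-outcomes lose nothing to first order, whatever the structure of the contrast. The conditional variance of the efficient influence function determines the efficiency bound, as it does for finite-dimensional parameters. Finding an optimal learner is thereby reduced to a Gaussian problem.

Several questions remain. We do not know when the bound can be attained in polynomial time. The white noise formula needs an approximately known covariate law, although Theorems 1, 3 and 4 do not. Theorem 3 treats integrated squared error, and a version for the general functionals of Corollary 1 would be useful. Finally, when the nuisance remainder dominates, higher-order corrections can improve the rate (Kennedy et al., 2024), and our results do not give the constant.

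## References

Aliprantis, C. and Border, K. (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Brown, L. and Low, M. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.

Brown, L. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Dynkin, E. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11.

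Efromovich, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* 24.

Foster, D. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.

Ge, J. and Díaz, I. (2026). Orthogonal machine learning for conditional odds and risk ratios. arXiv:2604.10412.

Golubev, G. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* 18.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge.

Johnstone, I. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.

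Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kunisky, D. (2024). Low coordinate degree algorithms I. arXiv:2403.07862.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2015). MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton Conference*.

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64.

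Méasson, C., Montanari, A., Richardson, T. and Urbanke, R. (2009). The generalized area theorem and some of its consequences. *IEEE Trans. Inform. Theory* 55.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences. *Ann. of Math.* 171.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108.

Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* 36.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symposium*.

van der Laan, L., Carone, M. and Luedtke, A. (2024). Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972.

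Wu, Y. and Verdú, S. (2012). Functional properties of minimum mean-square error and mutual information. *IEEE Trans. Inform. Theory* 58.

## Appendix A. Preliminaries for proofs

Write $b=\eta/L$. Auxiliary randomization can be averaged out without increasing a quadratic risk. We identify $L^2(\bar Q)$-valued estimators with jointly measurable versions. The quantity $\mathfrak w_\lambda(\mathcal F)$ is nonincreasing in $\lambda$ and invariant under translation of $\mathcal F$. We use three standard facts.

**(F1) Hoeffding decomposition.** A bounded symmetric function of $n$ independent draws from $P$ can be written as $T=\sum_{I\subseteq[n]}T_{|I|}(O_I)$. Here $T_0=ET$, and $T_k\in L_0^2(P)^{\otimes k}$ is bounded and symmetric, where $L_0^2(P)$ is the space of mean-zero functions. Moreover, $\operatorname{Var}T=\sum_{k\ge1}\binom nk\|T_k\|^2$.

**(F2) Wiener chaos** (Janson, 1997). If $G\in L^2(\mathbb P_t)$, there are unique symmetric tensors $F_k\in H^{\otimes k}$ such that, for all $h\in H$,
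$$\mathbb E_{t+h}G=\sum_{k\ge0}\langle F_k,h^{\otimes k}\rangle,\qquad \operatorname{Var}_tG=\sum_{k\ge1}k!\,\lambda^{-k}\|F_k\|^2 .$$
This is the chaos expansion combined with the Cameron–Martin formula. Every finite sequence of symmetric tensors arises from some $G$ with moments of all orders. The likelihood ratios
$$e_\phi=d\mathbb P_\phi/d\mathbb P_0=\exp\{\lambda Z(\phi)-\lambda\|\phi\|_H^2/2\}$$
span a dense subspace of $L^4(\mathbb P_0)$.

**(F3) Aggregation.** Let $f_j$ be finitely many functions bounded by $L$, and let $p_j>0$ sum to one. From $k$ independent pairs with $|U|\le L$, covariate law $Q$ and regression function $t$, one can construct $\tilde t$, without knowing their law, such that
$$E\|\tilde t-t\|_Q^2\le\min_j\big\{\|f_j-t\|_Q^2+8L^2k^{-1}\log(1/p_j)\big\}.$$
Indeed, squared loss is $1/(8L^2)$-exp-concave on this range. The exponentially weighted forecaster therefore has regret at most $8L^2\log(1/p_j)$ against $f_j$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Average its $k$ forecasting functions and apply Jensen's inequality.

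## Appendix B. Statement and proofs of technical lemmas

**Proof of Lemma 1.** Direct calculation gives
$$t_P=\sum_ac_a\dot g(\bar\mu)\frac{\pi_P}{\bar\pi}(\mu_P-\bar\mu),\qquad E_P(D^2\mid W)=\sum_ac_a^2\dot g(\bar\mu)^2\frac{\pi_P}{\bar\pi^2}\{v_P+(\mu_P-\bar\mu)^2\}.$$
Part (a) follows from the first identity and Taylor's theorem for $g$. The identities also show that $|t_P|$ and $|E_P(D^2\mid W)-\sigma^2|$ are at most $Cd_P$. This gives the inclusion in (b). The bound on $\rho_P$ follows from (a) and Markov's inequality.

For (c), the score $S$ has mean zero given $(A,W)$ under the reference, so $\pi_P=\bar\pi$. Also $\bar P_w(DS)=1$, so $t_P=t$. The bound $|tS|\le\eta$ gives $\Omega_P=\emptyset$. The conditional moments of $Y$ change by at most $C|t|$, so $d_P\le C|t|$, and (a) gives the bound on $\theta_P-\bar\theta-t$.

Finally, $\mu_P$ is affine in $t(w)$. The map $t(w)\mapsto\theta_P(w)-\bar\theta(w)$ therefore vanishes at zero and has derivative $1+O(|t(w)|)$, uniformly in $w$. On a fixed neighborhood of zero this derivative is at least $1/2$, and inverting the map proves the last claim. ∎

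**Lemma 2 (one observation).** For bounded $f$ and $t\in\mathcal T$,
$$\sigma^2(w)\{\bar P_w(fS)\}^2\le(1-\eta)^{-1}\operatorname{Var}_{Q,t}(f\mid W=w).$$

*Proof.* Let $m=E_{Q,t}(f\mid W=w)$. We have $\bar P_wS=0$ and $\bar P_wS^2=\sigma^{-2}(w)$. By Cauchy–Schwarz, the left side is at most $\bar P_w(f-m)^2$. Now use $1+tS\ge1-\eta$. ∎

The next lemma is the main step toward Theorem 3. Fix covariate values $w_1,\dots,w_m$ and put $s_i=(1+\eta)^{1/2}\sigma(w_i)$. Let $\omega=(\mathbf t,\mathbf t')$ have any finitely supported prior on $[-b,b]^m\times[-b,b]^m$.

Given $\omega$, let $B_i$ be independent signs with means $t_i/s_i$. Let $X'_i$ be independent signs with means $t'_i/s_i$, each then replaced by zero independently with probability $\eta$. A subscript $-i$ omits coordinate $i$.

**Lemma 3 (stability of Bayes risks).**
$$\sum_iE\operatorname{Var}(t_i\mid B_{-i})\le(1+3\eta)\sum_iE\operatorname{Var}(t_i'\mid X'_{-i})+3L^8\eta^{-3}\sum_iE(t_i-t_i')^2 .$$

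*Proof.* For $r\in[0,1]$, put $t_i^r=t_i'+r(t_i-t_i')$ and $x_i=t_i^r/s_i$, so that $|x_i|\le\eta$. For $v\in[0,\eta]$, put
$$p_i=1-\eta+v\,\sigma^2(w_i)/L^2 .$$
Given $\omega$, let the $X_i$ be independent, each equal to a sign with mean $x_i$ with probability $p_i$ and to zero otherwise. With $I$ denoting mutual information, define
$$J(r,v)=2(1+\eta)L^2\,I(\omega;X),\qquad e(r,v)=\sum_iE\operatorname{Var}(t_i^r\mid X_{-i}),\qquad \Delta^2=\sum_iE(t_i-t_i')^2 .$$
The function $J$ is smooth. The function $e$ is nonincreasing in $v$, because $v$ can be lowered by erasing further coordinates. The left side of the lemma is at most $e(1,v)$ for every $v$, and the first sum on the right equals $e(0,0)$.

*The derivative in $v$.* A sign with mean $x$ has entropy $\log2-\psi(x)$, where $\psi'(x)=\frac12\log\frac{1+x}{1-x}$. On $[-\eta,\eta]$ we have $1\le\psi''\le\beta$, where $\beta=(1-\eta^2)^{-1}$. Let $\hat x_i=E(x_i\mid X_{-i})$. The chain rule gives
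$$I(\omega;X)=I(\omega;X_{-i})+p_i\,E\{\psi(x_i)-\psi(\hat x_i)\}.$$
On the right, $p_i$ appears only as the displayed factor. The expectation lies between $\frac12E(x_i-\hat x_i)^2$ and $\frac\beta2E(x_i-\hat x_i)^2$. Summing the contributions of the $p_i$ gives
$$e\le\partial_vJ\le\beta e. \tag{1}$$

*The derivative in $r$.* Let $\dot x_i=(t_i-t_i')/s_i$. The conditional entropy of $X$ given $\omega$ has derivative $-\sum_ip_iE\{\dot x_i\psi'(x_i)\}$. Let $M$ be the marginal mass function of $X$. Then
$$\partial_rM(z)=\sum_i\tfrac12p_iz_i\,E\{\dot x_i\Pr(X_{-i}=z_{-i}\mid\omega)\},\qquad \frac12\log\frac{M(+1,z_{-i})}{M(-1,z_{-i})}=\psi'(\hat x_i(z_{-i})).$$
The entropy of $X$ therefore has derivative
$$-\sum_z\partial_rM(z)\log M(z)=-\sum_ip_iE\{\dot x_i\psi'(\hat x_i)\}.$$
Subtracting the two derivatives gives $\partial_rI=\sum_ip_iE[\dot x_i\{\psi'(x_i)-\psi'(\hat x_i)\}]$. Since $(1+\eta)L^2/s_i^2\le L^4$, Cauchy–Schwarz yields
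$$|\partial_rJ|\le2\beta L^4\Delta\sqrt e. \tag{2}$$

*Integration.* Let $r_0\in\{0,1\}$, and traverse the segment from $(r_0,v)$ to $(1-r_0,v+\eta^2)$ in unit time. By (1) and (2), the derivative of $J$ along it is at least
$$\eta^2e-2\beta L^4\Delta\sqrt e\ \ge\ -\Gamma,\qquad\text{where }\Gamma=\beta^2L^8\Delta^2/\eta^2 .$$
Hence $J(1,\eta^2)\ge J(0,0)-\Gamma$ and $J(0,\eta)\ge J(1,\eta-\eta^2)-\Gamma$. Using (1) and the monotonicity of $e$,
$$(\eta-2\eta^2)\,e(1,\eta)\le J(1,\eta-\eta^2)-J(1,\eta^2)\le J(0,\eta)-J(0,0)+2\Gamma\le\eta\beta\,e(0,0)+2\Gamma .$$
For $\eta\le1/10$ we have $\beta/(1-2\eta)\le1+3\eta$ and $2\beta^2/(1-2\eta)\le3$. Dividing by $\eta-2\eta^2$ completes the proof. ∎

**Lemma 4 (an unknown exceptional set).** Let $\hat t$ be a second-stage learner on $N$ pairs, and let $k\ge1$. There is a learner $\tilde t$ on $N+k$ pairs with the following property. Let $\nu$ be any law with $|U|\le L$, covariate law $Q$ and regression function $t$. Let $\Omega$ be any measurable set, and let $\nu_\Omega$ be the law of $(W,U1\{W\notin\Omega\})$. Then
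$$E_\nu\|\tilde t-t\|_Q^2\le E_{\nu_\Omega}\|\hat t-t\|_Q^2+8L^2k^{-1}\{2NQ(\Omega)\log N+N^{-1}\}.$$

*Proof.* For each $I\subseteq[N]$, run $\hat t$ on the first $N$ pairs with the responses in $I$ set to zero, and truncate the output to $[-L,L]$. Give this candidate the weight $p_I=N^{-2|I|}(1+N^{-2})^{-N}$. The weights sum to one, and $\log(1/p_I)\le2|I|\log N+N^{-1}$.

Apply (F3) to the other $k$ pairs, conditionally on the first $N$. Bound the minimum by its value at $I=\{i:W_i\in\Omega\}$. For this $I$ the modified pairs are a sample from $\nu_\Omega$, and $E|I|=NQ(\Omega)$. ∎

## Appendix C. Proofs of main results

### C.1 Proof of Theorem 1

The map $T\mapsto T^\sharp$ is linear, so it suffices to treat real $T$. Symmetrizing $T$ preserves $T^\sharp$ and the mean of $T$, and does not increase its variance. We may therefore assume that $T$ is symmetric.

Let $\nu\in\mathcal R(Q,t,\kappa)$ and $\gamma=\kappa/(1-\eta)$. Define
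$$Kf(w,u)=\bar P_wf+u\,\bar P_w(fS),$$
so that $K1=1$ and $\mathcal KT=K^{\otimes n}T$. We have $E_\nu(Kf\mid W)=E_{Q,t}(f\mid W)$. Lemma 2 gives $\operatorname{Var}_\nu(Kf\mid W)\le\gamma\operatorname{Var}_{Q,t}(f\mid W)$. Since $\gamma\ge1$, the law of total variance shows that $K$ maps $L_0^2(P_{Q,t})$ into $L_0^2(\nu)$ with squared norm at most $\gamma$.

Take the decomposition (F1) under $P_{Q,t}$. Then $K^{\otimes k}T_k$ lies in $L_0^2(\nu)^{\otimes k}$ and has squared norm at most $\gamma^k\|T_k\|^2$. Averaging over tuples gives
$$T^\sharp=\sum_{k=0}^n\binom nk\binom Nk^{-1}\sum_{I\subseteq[N],\,|I|=k}K^{\otimes k}T_k\big((W_i,U_i)_{i\in I}\big).$$
The summands are orthogonal. Thus $ET^\sharp=T_0$, and
$$\operatorname{Var}T^\sharp\le\sum_{k\ge1}\binom nk^2\binom Nk^{-1}\gamma^k\|T_k\|^2\le\sum_{k\ge1}\binom nk\Big(\frac{\gamma n}N\Big)^k\|T_k\|^2\le\operatorname{Var}_{Q,t}T.\qquad∎$$

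### C.2 Proof of Theorem 2 and Corollary 1

For real statistics we construct transfers with the same mean and no larger second moment, using a Poisson sample size in part (b). Applying these to the coordinates in an orthonormal basis of $\mathbb V$ gives the Hilbert-valued statements. The transferred coordinates are almost surely square-summable because their second moments are summable.

*Part (a).* Assume that $T$ is symmetric. For $h\in H$, let $F(h)$ be the integral of $T$ against the $n$-fold product of the signed measure $P_{\bar Q,h}$. Put $\mathcal Mf(w)=\sigma^2(w)\bar P_w(fS)$, so that
$$(P_{\bar Q,t+h}-P_{\bar Q,t})f=\langle\mathcal Mf,h\rangle_H .$$
For $t\in\mathcal T$, let $T_k$ be the kernels of (F1) under $P_{\bar Q,t}$. Each has mean zero in every argument, so
$$F(t+h)=\sum_{k=0}^n\binom nk\langle\mathcal M^{\otimes k}T_k,h^{\otimes k}\rangle. \tag{3}$$

Taking $t=0$ in (3), fact (F2) provides a statistic $G$ with $\mathbb E_hG=F(h)$ for all $h$. It has moments of all orders under $\mathbb P_0$, and so belongs to $L^2(\mathbb P_t)$. By Lemma 2, the operator $\mathcal M:L_0^2(P_{\bar Q,t})\to H$ has squared norm at most $(1-\eta)^{-1}$. Applying (F2) at $t$, and using (3) and $k!\binom nk\le n^k$,
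$$\operatorname{Var}_tG=\sum_{k\ge1}\frac{k!}{\lambda^k}\binom nk^2\|\mathcal M^{\otimes k}T_k\|^2\le\sum_{k\ge1}\binom nk\Big\{\frac n{\lambda(1-\eta)}\Big\}^k\|T_k\|^2\le\operatorname{Var}_{\bar Q,t}T .$$

*Part (b).* First suppose that the number of pairs is an independent Poisson variable $N'$ with mean $\Lambda=(1-2\eta)N$. For $\phi\in H$, define
$$\tilde e_\phi=\prod_{i\le N'}\Big\{1+\frac\lambda\Lambda\,\frac{\phi(W_i)U_i}{\sigma^2(W_i)}\Big\}.$$
For integrable $f$ we have $E\prod_{i\le N'}\{1+f(W_i,U_i)\}=\exp(\Lambda Ef)$. It follows that $E\tilde e_\phi=\mathbb E_he_\phi=\exp(\lambda\langle\phi,h\rangle_H)$, and that
$$E\tilde e_\phi\tilde e_\psi=e^{\lambda\langle\phi+\psi,h\rangle_H}\,e^{V(\phi,\psi)},\qquad \mathbb E_he_\phi e_\psi=e^{\lambda\langle\phi+\psi,h\rangle_H}\,e^{\lambda\langle\phi,\psi\rangle_H},$$
where $V(\phi,\psi)=(\lambda^2/\Lambda)E(\phi\psi U^2\sigma^{-4})$.

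The moment condition and $\Lambda\ge\kappa\lambda$ imply that both $V$ and $V'=\lambda\langle\cdot,\cdot\rangle_H-V$ are positive semidefinite kernels. By the Schur product theorem, so is $e^{V+V'}-e^V=e^V(e^{V'}-1)$. Consequently, replacing each $e_\phi$ by $\tilde e_\phi$ in a finite linear combination preserves its mean and does not increase its second moment.

By (F2), choose such combinations $G_j$ with $\|G_j-G\|_{L^4(\mathbb P_0)}\le2^{-j}$, and let $\tilde G_j$ be their replacements. Cauchy–Schwarz gives
$$\mathbb E_h(G_j-G)^2\le4^{-j}\|e_h\|_{L^2(\mathbb P_0)}.$$
Under every admissible law, the differences $\tilde G_{j+1}-\tilde G_j$ therefore have summable $L^2$ norms. So $\tilde G_j$ converges almost surely and in $L^2$. The pointwise limit, set to zero where it does not exist, is a single statistic with mean $\mathbb E_hG$ and second moment at most $\mathbb E_hG^2$.

Given exactly $N$ pairs, draw $N'$. If $N'\le N$, apply this statistic to the first $N'$ pairs. Otherwise return zero. This adds at most $\|y\|^2\Pr(N'>N)$ to the risk. The Poisson tail bound $\Pr(N'\ge\Lambda+x)\le\exp[-x^2/\{2(\Lambda+x)\}]$ gives $\Pr(N'>N)\le e^{-2\eta^2N}$. ∎

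*Corollary 1.* Estimators may be projected onto the unit ball, so we can take them to be bounded. By Lemma 1, each law in the model has $t_P=\theta_P-\bar\theta$, and the model contains $P_{\bar Q,\theta-\bar\theta}$ for every $\theta\in\mathcal F$. Part (a) gives the lower bound. Part (b) with $q=1$ and $\kappa=1+\eta$ gives the upper bound, since $(1+\eta)(1-3\eta)\le1-2\eta$. ∎

### C.3 Proof of Theorem 3

Truncate $\hat t$ to $[-b,b]$, which does not increase its error. Put $m=N+1$ and $s=(1+\eta)^{1/2}\sigma$.

*Step 1: transfer to erased signs.* Given $W\sim Q$, let $X'$ be a sign with mean $t'(W)/s(W)$, replaced by zero with probability $\eta$. Put $U'=s(W)X'/(1-\eta)$. The law of $(W,U')$ lies in $\mathcal R(Q,t',\kappa)$ with $\kappa=(1+\eta)/(1-\eta)$, and $\kappa/(1-\eta)\le1+4\eta$.

Apply Theorem 1 to $\hat t(w)$ for each $w$. This gives a learner $\hat t^\sharp$ on $N$ such pairs whose risk is at most $E_{Q,t'}\|\hat t-t'\|_Q^2$. For a fixed list $\mathbf w=(w_1,\dots,w_m)$ and $\mathbf t'\in[-b,b]^m$, define its leave-one-out error
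$$\ell(\mathbf w,\mathbf t')=\sum_{i=1}^mE_{\mathbf t'}\big\{\hat t^\sharp\big(w_i;(w_j,U'_j)_{j\ne i}\big)-t'_i\big\}^2 .$$
If the $w_i$ are drawn independently from $Q$ and $t_i'=t'(w_i)$, the mean of $\ell/m$ equals the risk of $\hat t^\sharp$.

*Step 2: a minimax argument for fixed $\mathbf w$.* Consider arrays $f=(f_i)_{i\le m}$ with $f_i:\{-1,1\}^N\to[-b,b]$. They form a compact convex subset of a Euclidean space. In the notation of Lemma 3, put
$$\Phi(f,\omega)=\sum_iE_{\mathbf t}\{f_i(B_{-i})-t_i\}^2-(1+3\eta)\,\ell(\mathbf w,\mathbf t')-3L^8\eta^{-3}\sum_i(t_i-t_i')^2 .$$

Fix a finitely supported prior on $\omega$. The prior mean of $\ell$ is at least $\sum_iE\operatorname{Var}(t_i'\mid X'_{-i})$. Taking $f_i=E(t_i\mid B_{-i})$, Lemma 3 shows that the prior mean of $\Phi$ is nonpositive.

The prior mean of $\Phi$ is convex and continuous in $f$, and affine in the prior. By the minimax theorem, $\min_f\sup_\omega\Phi(f,\omega)\le0$.

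Since $\Phi$ is continuous in $\omega$, the supremum may be taken over a countable dense set. The supremum is therefore measurable in $\mathbf w$, and it is Lipschitz in $f$. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) gives a minimizer $f^{\mathbf w}$ that is measurable in $\mathbf w$.

*Step 3: transfer to general responses.* Extend each $f_i^{\mathbf w}$ to a multilinear polynomial on $\mathbb R^N$. Given $N$ pairs and a query point $w$, insert $w$ in position $i$ of the covariate list. Evaluate the corresponding polynomial $f_i$ at $(U_j/s(W_j))_{j\le N}$. Let $\tilde t(w)$ be the average of these values over $i\in[m]$.

For a multilinear polynomial $f$ and independent variables $\xi_j$ with mean vector $x$,
$$E\{f(\xi)-y\}^2=\{f(x)-y\}^2+\sum_{I\ne\emptyset}\{\partial_If(x)\}^2\prod_{j\in I}\operatorname{Var}\xi_j .$$
Given the covariates, $U_j/s(W_j)$ has the same mean as the corresponding sign $B_j$, and its second moment is at most one. Replacing signs by scaled responses therefore does not increase any mean squared error.

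Now draw the query point independently from $Q$. Each of the $m$ lists is then an independent sample from $Q$. By Jensen's inequality and the preceding comparison, $E\|\tilde t-t\|_Q^2$ is at most the mean, over such a list, of
$$m^{-1}\sum_iE_{\mathbf t}\{f_i^{\mathbf w}(B_{-i})-t_i\}^2,\qquad t_i=t(w_i).$$
Use $\Phi(f^{\mathbf w},\omega)\le0$ with $t_i'=t'(w_i)$, and then apply Step 1. ∎

### C.4 Proof of Theorem 4

If $n<1/\eta$, take $\tilde\theta=\bar\theta$. Its error is at most $L+\rho_P\le C(n^{-1}+\rho_P)$.

Otherwise put $N=\lceil(1+4\eta)n\rceil$ and $k=\lceil\eta n\rceil$, so that $N+k\le(1+7\eta)n$. Apply Theorem 3 to $\hat t=\hat\theta-\bar\theta$ to obtain a learner $\check t$. Apply Lemma 4 to $\check t$ to obtain $\tilde t$, and set $\tilde\theta=\bar\theta+\tilde t$.

Let $\nu$ be the law of $(W,D(O))$ under $P$. Write $Q=Q_P$, $\Omega=\Omega_P$, $P'=P_{Q,t'}$ and $t_P^*=t_P1_{\Omega^c}$. Then $t_P^*\in\mathcal T$ and $\nu_\Omega\in\mathcal R(Q,t_P^*,1+\eta)$. Since $|t_P|\le L$,
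$$\|t_P^*-t_P\|_Q+\|t_P-(\theta_P-\bar\theta)\|_Q\le C\rho_P. \tag{4}$$
Lemma 4 and (4), followed by Theorem 3, give
$$\begin{aligned}\mathcal E_P(\tilde\theta)&\le\big(E_{\nu_\Omega}\|\check t-t_P^*\|_Q^2\big)^{1/2}+C(\rho_P+n^{-1})\\&\le(1+2\eta)\big(E_{P'}\|\hat t-t'\|_Q^2\big)^{1/2}+C\big(\|t_P^*-t'\|_Q+\rho_P+n^{-1}\big).\end{aligned}$$
Finally, use $\|t'-(\theta_{P'}-\bar\theta)\|_Q\le\rho_{P'}$, the bound (4) and the triangle inequality. ∎

### C.5 Proof of Theorem 5

We first transfer Theorem 3 to the white noise experiment.

**Lemma 5.** Let $\mathcal H$ and $\mathcal H'$ be classes bounded in supremum norm. Suppose that every member of $\mathcal H'$ is within $L^2(\bar Q)$ distance $\delta$ of $\mathcal H$. Then
$$\mathfrak w_{(1+C_0\eta)\lambda}(\mathcal H')\le(1+2\eta)\,\mathfrak w_\lambda(\mathcal H)+C\delta .$$

*Proof.* For $a>0$ we have $\mathfrak w_{\lambda/a^2}(a\mathcal H)=a\,\mathfrak w_\lambda(\mathcal H)$. For small $a$, both $a\mathcal H$ and $a\mathcal H'$ lie in $\mathcal T$. Put
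$$n=\Big\lceil\frac{(1+\eta)\lambda}{(1-2\eta)a^2}\Big\rceil,\qquad N=\lceil(1+4\eta)n\rceil .$$

Apply Theorem 2(b) to a bounded, nearly minimax statistic for $a\mathcal H$, with responses $D(O_i)$. The resulting estimator of $t$ uses $n$ observations. Its mean squared error under $P_{\bar Q,t}$ is at most $a^2\{\mathfrak w_\lambda(\mathcal H)^2+o(1)\}$ as $a\to0$, uniformly over $t\in a\mathcal H$.

Theorem 3 then gives an estimator on $N$ observations. Its root mean squared error is at most $a\{(1+2\eta)\mathfrak w_\lambda(\mathcal H)+C\delta+o(1)\}$, uniformly over $t\in a\mathcal H'$.

Truncate this estimator to $[-b,b]$ and apply Theorem 2(a). We obtain a white noise statistic with the same bound at level $N/(1-\eta)$. For small $a$, this level is at most $(1+C_0\eta)\lambda/a^2$. Rescale and let $a\to0$. ∎

*Upper bound.* As in Section C.4, we may assume $n\ge1/\eta$. Put
$$k=\lceil\eta n\rceil,\qquad N=n-k,\qquad \lambda=\frac{(1-2\eta)N}{(1+\eta)^2}\ge\frac n{1+C_0\eta}.$$
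For $P\in\mathcal P$, let $h_P=q_Pt_P^*$, and let $\mathcal H'=\{h_P:P\in\mathcal P\}$. By C1 and (4), $h_P$ is within $C\rho$ of $t_P$, of $\theta_P-\bar\theta$, and of the class $\mathcal F-\bar\theta$. Lemma 5 gives
$$\mathfrak w_\lambda(\mathcal H')\le(1+2\eta)\,\mathfrak w_{n/(1+C_0\eta)}(\mathcal F)+C\rho .$$

The law $\nu_\Omega$ of Section C.4 satisfies the condition of Theorem 2(b) with $\kappa=(1+\eta)^2$ and drift $h_P$. Hence a single learner $\check t$ on $N$ pairs satisfies, for every $P\in\mathcal P$,
$$\big(E_{\nu_\Omega}\|\check t-h_P\|_{\bar Q}^2\big)^{1/2}\le\mathfrak w_\lambda(\mathcal H')+C/n .$$
Passing from $\bar Q$ to $Q_P$ multiplies norms by at most $(1+\eta)^{1/2}$. Apply Lemma 4 with the remaining $k$ observations and add $\bar\theta$. That step and the changes of target add at most $C(\rho+n^{-1})$ to the error.

*Lower bound.* Let $\mathcal H=\{t\in\mathcal T:P_{\bar Q,t}\in\mathcal P\}$, and let $\hat\theta$ be any estimator. Truncate $\hat\theta-\bar\theta$ to $[-b,b]$. By C1, the result estimates $t\in\mathcal H$ with root mean squared error at most $\sup_{P\in\mathcal P}\mathcal E_P(\hat\theta)+\rho$. Theorem 2(a) gives
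$$\mathfrak w_{n/(1-\eta)}(\mathcal H)\le\mathfrak m_n(\mathcal P)+\rho .$$
By C1 and C2, every member of $\mathcal F-\bar\theta$ is within $2\rho$ of $\mathcal H$. Lemma 5 completes the proof. ∎

### C.6 Proof of Corollary 2

Let $\mathcal F$ be star-shaped about $\theta_*$. Let $\lambda\le\lambda'$ and $a=(\lambda/\lambda')^{1/2}$. Shrinking an observation at level $\lambda$ toward $\theta_*$ by the factor $a$ gives an observation at level $\lambda'$, and its drift is still in $\mathcal F$. Therefore
$$\mathfrak w_{\lambda'}(\mathcal F)\le\mathfrak w_\lambda(\mathcal F)\le(\lambda'/\lambda)^{1/2}\,\mathfrak w_{\lambda'}(\mathcal F). \tag{5}$$

Fix $\eta$. By Lemma 1(b), C1 holds with $\rho=Cr_n^2\sqrt{\log n}=o(\mathfrak w_n)$. Theorem 5 and (5) give a DR-learner with worst-case error at most $\{1+C_0\eta+o(1)\}\mathfrak w_n$.

For the lower bound, take $\theta\in\mathcal F_n$ and put $h=\theta-\bar\theta$. Let $t=h1\{|h|\le b\}$ and $P=P_{\bar Q,t}$. Then $|h-t|\le h^2/b$, and Lemma 1(c) gives
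$$\|d_P\|_4\le C\|h\|_4=o(r_n),\qquad \|\theta_P-\theta\|_{\bar Q}\le C\|h\|_4^2=o(r_n^2).$$
These bounds are uniform in $\theta$. For large $n$ we therefore have $P\in\mathcal P_n$, so C2 holds. If $\mathcal F_n$ shrinks in supremum norm, use instead the submodel law with contrast exactly $\theta$ from Lemma 1(c).

In either case, Theorem 5 and (5) give
$$\liminf_n\ \mathfrak m_n(\mathcal P_n)/\mathfrak w_n\ge(1+C_0\eta)^{-1}.$$
Letting $\eta$ tend to zero sufficiently slowly with $n$ proves all the claims. ∎
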